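# The Vehicle Platooning Problem: A Square-Root Law for Fuel Savings on Planar and Low-Circuity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a square-root law for the fuel savings from vehicle platooning. Trucks drive at one speed on two-way roads and may wait at vertices. If a follower burns a fraction $\eta$ of the normal fuel, then $N$ trucks with total shortest-path distance $D$ need at least $\eta D$. We show that without deadlines, $\eta D+O(\sqrt{NA}\log^4N)$ suffices on every planar network and for arbitrary origins and destinations. Here $A$ is the area of the network, measured by its packing numbers. With release times and deadlines that leave a slack $\sigma$, the excess per truck is at most $\ell+\ell^2/\sigma$ up to logarithmic factors, where $\ell$ is an explicit spacing between trucks. These bounds are attained by a periodic timetable, computed in polynomial time without knowledge of the missions. They also hold for nonplanar networks of bounded circuity that cover a square finely enough.

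For evenly spread random traffic with enough slack, and with a release horizon or slack at least the diameter, the term $\ell$ is necessary on every network. The term $\ell^2/\sigma$ is necessary, up to logarithms, on some planar networks. On some nonplanar networks the law fails by a polynomial factor.

*Keywords:* Vehicle Platooning, Scaling Laws, Planar Graphs, Vehicle Routing

## 1. Introduction

A truck that drives closely behind another saves fuel, but it first has to find a partner. Meeting one may require a detour, a wait, or a long stretch of driving alone. The value of platooning therefore depends on how much traffic there is and how long drivers are willing to wait.

Larsson, Sennton and Larson (2015) formalized the platooning problem and proved it NP-hard, even on planar graphs. On the German Autobahn, with a ceiling of 10% on the savings, they found that 200 trucks with a common origin save about 9%. For different origins their exact computations reached only 10 trucks, which saved 1–2%. They left the evaluation of their heuristics on large fleets open.

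Later work has handled larger fleets with heuristics and integer programming (van de Hoef et al., 2018; Luo and Larson, 2022), and has examined the effect of waiting numerically (Sokolov et al., 2017). Approximation guarantees are known for two trucks (Xu et al., 2023) and for certain instances with fixed routes on trees (Luo, 2022). We know of no earlier theorem giving the rate at which savings approach their ceiling on an arbitrary planar network.

In this paper we bound that rate. We call the fuel used in excess of $\eta D$ the *loss*. Suppose that $N$ trucks are released during a period of length $T$ on a network of area $A$ and diameter $\Delta$, and that each may be delayed by $\sigma$. Put

$$B=1+\frac{T+\Delta}{\sigma},\qquad \ell=\sqrt{\frac{AB}{N}}. \tag{1}$$

Informally, $B$ counts time slots, and $\ell$ is the spacing between evenly spread trucks in one slot. Theorem 4.1 shows that on every planar network the average loss per truck can be held to

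$$O\!\left(\ell\log^4N+\frac{\ell^2}{\sigma}\log^8N\right).$$

The same holds for networks with arbitrary overpasses that have bounded circuity and are sufficiently dense. The problem without deadlines is the case $\sigma=\infty$, $B=1$.

The first term has a simple explanation: a truck drives about $\ell$ before it can meet anyone. The theorem says that, given enough slack, the rest of the journey can be coordinated at a comparable cost, even when all trucks have different destinations. For comparison, running one convoy between each pair of zones gives a total loss of order $N^{4/5}$ on a network of unit area without deadlines. We obtain the exponent $1/2$, which is optimal.

Square-root formulas are familiar for tours (Beardwood et al., 1959) and in stylized models of public transport (Mohring, 1972; Daganzo, 2010; see Schmidt and Schöbel, 2024). The closest rigorous predecessor is Aldous and Kendall (2008). They show that sparse random straight lines in the Euclidean plane provide routes with logarithmic mean excess, and their passage from line to line inspired Lemma 3.1. In our setting the roads are given, convoys must be synchronized, and every deadline must be met. We replace Euclidean geometry by the Monge inequality for planar distances (see Fakcharoenphol and Rao, 2006). We also use cutting along a subgraph (Klein, 2006), shortest-path separators (Lipton and Tarjan, 1979; Thorup, 2004) in their tripod form (Dujmović et al., 2020), and randomly shifted dissections (Arora, 1998).

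Section 2 gives the model and reduces timetabling to the design of convoy lines. Section 3 constructs the lines. Section 4 proves the square-root law, Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Background

We use the single-speed model of Larsson et al. (2015), with release times added. The network $G$ is a connected graph with positive edge lengths, and each edge can be driven in either direction. Speed, and fuel per unit distance for a lone truck, are both 1. We fix $0<\eta<1$. Logarithms are to base 2.

### 2.1. Definitions

**Definition 1.** Mission $n$ has an origin $s_n$, a destination $d_n$, a release time $t_n\in[0,T]$ and a deadline $\tau_n$. The missions have *slack* $\sigma\in(0,\infty]$ if $\tau_n\ge t_n+\operatorname{dist}(s_n,d_n)+\sigma$ for all $n$.

A *platoon routing* $S$ gives each truck a timed walk that fulfils its mission, with waiting allowed at vertices. A *traversal* is a directed edge together with an entry time. A traversal of length $w$ shared by $k\ge1$ trucks costs $w(1+\eta(k-1))$. The total cost is $C(S)$.

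**Definition 2.** With $D=\sum_n\operatorname{dist}(s_n,d_n)$, the *loss* of $S$ is $C(S)-\eta D$.

**Definition 3.** Regard interior points of roads as points of $G$, and let $\Delta$ be the diameter. Let $\nu(r)$ be the largest number of points at pairwise distance greater than $r$. The *area* of $G$ is

$$A=\sup_{0<r<\Delta}r^2\nu(r).$$

**Note 1.** *The area is finite, is at least $\Delta^2$, and is unchanged by subdividing roads. The $k\times k$ unit grid has area $\Theta(k^2)$. Our algorithms take $A$, or any upper bound on it, as input.*

**Definition 4.** A network has *circuity $\kappa\ge1$ and grain $g\le\sqrt A$ on a square of area $A$* if its vertices have given positions $p(v)$ in that square such that

- every edge has length at most $g$;
- every point of the square is within $g$ of some $p(v)$;
- $|p(u)-p(v)|\le\operatorname{dist}(u,v)\le\kappa|p(u)-p(v)|+g$ for all vertices $u,v$.

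Such a network need not be planar. For these networks $A$ denotes the area of the square, and constants may depend on $\kappa$.

**Definition 5.** A *line* is a directed walk, and a *ride* is a contiguous part of a line. A *trip* is a walk composed of rides and other, *solo*, stretches. For $h\ge1$, a set of lines is a *$(\rho,h)$-plan* if any two vertices $s,d$ are joined by a trip that has at most $h$ rides, solo length at most $h\rho$, and total length at most $\operatorname{dist}(s,d)+h\rho$. The *length* of the plan is the sum of the lengths of its lines.

### 2.2. Basic Results

Let $E(S)$ be the total distance driven minus $D$. Let $U(S)$ be the total length of the distinct traversals used. A traversal costs $\eta kw+(1-\eta)w$, so

$$C(S)-\eta D=\eta E(S)+(1-\eta)U(S). \tag{2}$$

**Lemma 2.1.** *Suppose all missions begin and end at vertices of $G$. A routing on a subdivision of $G$ can be converted into a routing on $G$ of no greater cost.*

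*Proof.* Replace all backtracking within a road by waiting. For each road and direction, select the piece with the fewest distinct traversals. Let each truck drive the whole road without stopping, timed to enter that piece when it did before. It starts the road no earlier and finishes it no later. Neither $E$ nor $U$ increases. □

**Lemma 2.2.** *Suppose $G$ has a $(\rho,h)$-plan of length $\Lambda$, and $2h\rho\le\sigma<\infty$. Then there is a periodic timetable that serves any $N$ missions of slack $\sigma$ with loss at most $Nh\rho+3hB\Lambda$.*

*Proof.* Put $\theta=\sigma/(2h)$. An edge that begins at distance $x$ along a line is scheduled at the times $x+\theta\mathbb Z$. Each truck follows its trip. Before a ride it waits for the next scheduled time, and it then completes the ride without stopping. Its delay is at most $h\rho+h\theta\le\sigma$.

All driving occurs in $[0,T+\Delta+\sigma]$. Each edge of each line therefore contributes at most $2hB+1\le3hB$ traversals. Thus $E\le Nh\rho$ and $U\le Nh\rho+3hB\Lambda$, and (2) gives the claim. □

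## 3. Line Plans

We now construct plans whose length is close to $A/\rho$ and whose parameter $h$ is polylogarithmic. Throughout this section, $L=\log(2+A/\rho^2)$.

### 3.1. Crossing Walks

The following lemma serves $m^2$ pairs with about $m\log m$ lines. It needs only that certain walks come close to each other.

**Lemma 3.1.** *Let $m=2^q$ and $\delta>0$. Let $a_1,\dots,a_m,b_1,\dots,b_m$ be vertices of a connected graph $Y$ with edge lengths. Suppose that*

1. *$\operatorname{dist}_Y(a_i,a_{i+1})\le\delta$ for all $i<m$;*
2. *if $i\le i'$ and $j\le j'$, then any walk from $a_i$ to $b_{j'}$ and any walk from $a_{i'}$ to $b_j$ contain vertices at distance at most $\delta$ from each other.*

*Then there are at most $m(4q+1)$ lines, each a shortest path from some $a_i$ to some $b_j$, with the following property. Every $a_i$ is joined to every $b_j$ by a trip with at most $q+1$ rides, solo length at most $q\delta$, and total length at most $\operatorname{dist}_Y(a_i,b_j)+9q\delta$.*

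*Proof.* Let $\gamma(i,j)$ be a shortest path from $a_i$ to $b_j$, and let $c(i,j)$ be its length. We call $i$ the row and $j$ the column. For $i\le i'$ and $j\le j'$ define

$$\mu([i,i'],[j,j'])=c(i,j')+c(i',j)-c(i,j)-c(i',j').$$

This quantity is additive when either interval is split at a point. Exchanging the tails of $\gamma(i,j')$ and $\gamma(i',j)$ where they come close shows that $\mu\ge-2\delta$.

*The lines.* Let $I=[l,u]$ be a dyadic block of at least two rows, and put $f(j)=c(l,j)-c(u,j)$. By condition 1, $\lfloor f(j)/\delta\rfloor$ takes at most $2|I|$ values. Let $j^I$ be the largest column with the same value as $j$. Then $j^I\ge j$ and

$$\mu(I,[j,j^I])=f(j^I)-f(j)<\delta.$$

If $i\in I$ and $j\le j'\le j''\le j^I$, then $[i,u]\times[j',j'']$ is obtained from $I\times[j,j^I]$ by removing three rectangles. Hence

$$\mu([i,u],[j',j''])\le7\delta. \tag{3}$$

For every such block $I$, take as lines all paths $\gamma(u',j^I)$ in which $u'$ is the last row of one of the two halves of $I$. Also take $\gamma(m,j)$ for all $j$. This gives at most $4mq+m$ lines.

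*The trips.* Fix $i$ and $j$. Let $\{i\}=I_0\subset I_1\subset\dots\subset I_q$ be the dyadic blocks containing $i$, and let $i_k$ be the last row of $I_k$. Put $j_k=j^{I_{k+1}}$ for $k<q$, and $j_q=j$. Each $\gamma(i_k,j_k)$ is a line. Let $e_k=\min(j_0,\dots,j_k)$, so that $e_k\ge j$ and $e_q=j$.

We construct a trip $W_k$ from $a_i$ to $b_{e_k}$ with at most $k+1$ rides, solo length at most $k\delta$, and total length at most $c(i,e_k)+9k\delta$. Start with $W_0=\gamma(i,j_0)$. If $j_{k+1}\ge e_k$, put $W_{k+1}=W_k$.

Otherwise, condition 2 gives a vertex $z$ of $W_k$ within $\delta$ of a vertex $z'$ of $\gamma(i_{k+1},j_{k+1})$. Let $W_{k+1}$ follow $W_k$ to $z$, drive solo to $z'$, and ride the rest of that line. The two discarded portions, together with a path from $z'$ to $z$, form a walk from $a_{i_{k+1}}$ to $b_{e_k}$. Therefore

$$|W_{k+1}|\le|W_k|+c(i_{k+1},j_{k+1})-c(i_{k+1},e_k)+2\delta.$$

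The excess over the shortest distance thus grows by at most $\mu([i,i_{k+1}],[j_{k+1},e_k])+2\delta$. Since $j\le j_{k+1}<e_k\le j^{I_{k+1}}$, inequality (3) bounds this by $9\delta$. The required trip is $W_q$. □

In what follows, every line is included in both directions.

### 3.2. Planar Networks

**Theorem 3.2.** *Let $G$ be planar, with area $A$ and edges of length at most $\rho$. Then $G$ has a $(\rho,O(L^3))$-plan of length $O(AL^2/\rho)$. It can be computed in time polynomial in the size of $G$ and $A/\rho^2$.*

If $\rho\ge\Delta$, no lines are needed, so assume $\rho<\Delta$. We may take $G$ to be simple, with at least three vertices. Embed it in the sphere and add *virtual* edges to obtain a triangulation. Virtual edges cannot be driven, and distances always refer to $G$.

We grow a connected subgraph $K$ of the triangulation and call its faces *regions*. A region is an open disk, bounded by a closed walk that may repeat vertices and edges.

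A *framing* of a region designates $s\ge1$ edge occurrences of this walk as *links*. Deleting the links must leave $s$ shortest paths of $G$, which may be single vertices. These are the *sides*. A framed region has *scale $R$* if its sides have length at most $R$ and every vertex inside it is within $R$ of a boundary vertex. It is an *$R$-tile* if, in addition, it has at most six sides.

**Lemma 3.3.** *Let $X$ be a framed region of scale $R$ whose triangles have nonnegative weights. One can add to $K$ the edges of one triangle and three shortest paths of length at most $R$, called legs, from its corners to the boundary of $X$. This cuts $X$ into the triangle and at most three children, each of scale $R$ and with at most half the weight. The links of a child are the old links on its boundary and at most three new ones. Its sides are subpaths of legs or of old sides.*

*Proof.* Take a shortest-path forest joining the vertices inside $X$ to the vertex set of $K$. Cutting $X$ along this forest leaves a triangulated polygon without interior vertices, whose dual graph is a tree. Choose a weighted centroid of this tree as the triangle, and the forest paths from its corners as the legs.

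Each child corresponds to a component of the dual tree with the centroid removed, so it has at most half the weight. It is cut off by an edge $e$ of the triangle. Its boundary walk consists of $e$, a subpath of one leg, possibly a contiguous portion of the old boundary walk, and a subpath of another leg.

As links take $e$, the old links in that portion, and the last edge of each nontrivial leg subpath, counted from $e$. The sides are then as claimed. Finally, a path from inside the child to the old boundary meets the child's boundary, so the scale is preserved. □

We call this operation a *cut*. Suppose we weight each triangle by the number of links of $X$ that border it. Then a region with $s$ sides has children with at most $s/2+3$ sides, so $s-6$ is at least halved. After $\lceil\log s\rceil$ rounds of such cuts, a region of scale $R$ has been divided into at most $3s^{1.6}$ $R$-tiles. We call this *reducing* the region. When $s\le9$, two rounds suffice.

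Fix an integer $\lambda$ such that $3(6\lambda)^{1.6}\le\lambda^2/2$. Let $R_0$ be the smallest number of the form $\lambda^j\rho$ that is at least $\Delta$. The *scales* are $R_0,R_0/\lambda,\dots,\rho$. There are $O(L)$ of them.

**Lemma 3.4.** *There is a hierarchy of cuts of depth $O(L^2)$ whose leaves are $\rho$-tiles. Each of its regions can be assigned a scale $R$ that it satisfies, so that $O(A/R^2)$ regions are assigned to $R$. Every region has at most $6\lambda$ sides.*

*Proof.* Begin with $K$ equal to the boundary of one triangle. The outside of that triangle is an $R_0$-tile with three one-vertex sides. We regard this step as a cut of the sphere with three one-vertex legs.

We pass from an $R$-tile $X$ to $r$-tiles, where $r=R/\lambda$, in two stages.

First choose a maximal set $Z$ of vertices inside $X$ that are more than $r$ from the boundary and from each other. Whenever a tile has points of $Z$ inside it, put a unit weight on one triangle at each such point, cut the tile, and reduce its children. This step produces at most 27 $R$-tiles, each containing at most half the points.

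The processed tiles that contain between $2^j$ and $2^{j+1}-1$ points are disjoint, so there are at most $|Z|/2^j$ of them. The first stage therefore takes at most $2|Z|$ steps and ends with at most $1+54|Z|$ tiles. Its depth is $O(L)$, because $|Z|\le\nu(r)\le A/\rho^2$. No resulting tile has a point of $Z$ inside it. By the maximality of $Z$, every vertex inside such a tile is within $r$ of its boundary.

In the second stage, split each side into at most $\lambda$ sides of length at most $r$. To do so, repeatedly take a longest prefix of length at most $r$ and make the next edge a link. The region now has scale $r$ and at most $6\lambda$ sides. Reducing it gives at most $\lambda^2/2$ $r$-tiles.

Let $t(R)$ be the number of tiles at the start of scale $R$. Points chosen in different tiles are also more than $r$ apart, so $\sum_X|Z|\le\nu(r)$. Hence

$$t(r)\le\frac{\lambda^2}{2}\bigl(t(R)+54\nu(r)\bigr),\qquad\text{and so}\qquad r^2t(r)\le\tfrac12R^2t(R)+27\lambda^2A.$$

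Since $R_0^2\le\lambda^2A$, induction gives $R^2t(R)\le54\lambda^2A$ at every scale. The two stages create $O(t(R)+\nu(r))=O(A/R^2)$ regions, and we assign these to $R$. □

*Proof of Theorem 3.2.* Consider a region $X$ assigned to $R$. Its vertices, including those on its boundary, are covered by the $R$-neighborhoods of its sides. There are at most $6\lambda$ of these, each of diameter at most $3R$. A shortest path of $G$ that stays in the closure of $X$ therefore has length at most $6\lambda(3R+\rho)\le24\lambda R$.

*The lines.* Every leg is a line. In addition, cut each region $X$ open along its boundary, so that repeated boundary occurrences become distinct, and delete the virtual edges. This gives a graph $\bar X$ drawn in a disk. Its walks project to walks of the same length in $G$.

Consider two distinct sides whose distance in $\bar X$ is at most $24\lambda R$. On each choose $O(R/\rho)$ *portals*, so that consecutive portals are within $2\rho$ and every vertex of the side is within $2\rho$ of a portal. Repeat portals to make both numbers the same power of two, and label them $a_1,\dots,a_m,b_m,\dots,b_1$ in cyclic order.

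Walks with interleaved ends in a disk must meet. Thus Lemma 3.1 applies, with $\delta=2\rho$, to the component of $\bar X$ containing the two sides. It supplies $O(RL/\rho)$ lines of length $O(R)$. Summing over the $O(A/R^2)$ regions of each scale, and over all scales, gives total length $O(AL^2/\rho)$, including the legs.

*Chords.* A *chord* of $X$ is a shortest path of $G$ whose ends are on the boundary of $X$ and whose edges and inner vertices are inside $X$. It lifts to $\bar X$. If both ends lie on one side, we replace it by a ride of equal length along that side, which is part of a leg. Otherwise we drive solo to a portal, use Lemma 3.1, and drive solo from the last portal. In either case the chord is served with $O(L)$ rides, and with solo length and excess $O(\rho L)$.

*The trips.* Let $\pi$ be a shortest path from $s$ to $d$. Call a subpath *open* in $X$ if its edges and inner vertices are inside $X$ and one of its ends is $s$ or $d$, lying inside $X$. Initially $\pi$ is open in the whole sphere.

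When $X$ is cut, we split each subpath that is open in $X$. At its first vertex on a leg, we jump to its last vertex on that leg. We then continue to the next vertex on a leg and repeat. There are at most three jumps, and each is replaced by a ride of equal length along the leg.

At most four other parts remain. None has an inner vertex on a leg. Each is therefore a single edge, which we drive solo, or a chord of a child, or open in a child.

At most two parts are open at any time, so $O(L^2)$ parts arise in all. A part that is open in a leaf has length $O(\rho)$ and is driven solo. Adding up over the parts gives $O(L^3)$ rides, and solo length and excess $O(\rho L^3)$. Every step of the construction takes polynomial time. □

### 3.3. Networks with Overpasses

At an overpass, two walks cross without meeting. Under Definition 4 they still come close in the network, which is all that Lemma 3.1 requires.

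**Theorem 3.5.** *Let $G$ have circuity $\kappa$ and grain $g$ on a square of area $A$, and let $4g\le\rho\le\sqrt A$. Then $G$ has a $(\rho,O(L^2))$-plan of length $O(AL^4/\rho)$, computable in expected polynomial time.*

*Proof.* Divide the square into an $m\times m$ array of cells with side between $\rho$ and $2\rho$. Every cell contains a vertex, and we select one as its portal. Cells are *adjacent* if their closures meet.

Form $G^+$ by joining any two vertices in equal or adjacent cells by an edge whose length is their distance in $G$. These lengths are at most $\delta=6\kappa\rho$. Each walk in $G^+$ represents a walk of equal length in $G$.

*The lines.* Put $q=\lceil\log m\rceil$ and choose a uniform random shift in $\{0,\dots,2^q-1\}^2$. For $0\le k\le q$, the shifted grid of $2^k\times2^k$ cells divides the array into $O(m^2/4^k)$ rectangular *blocks of level $k$*. The *rim* of a block consists of its outermost cells. Every cell is a rim cell at level 0, and a rim cell at level $k+1$ is one at level $k$.

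Fix a block of level $k$, and let $Y$ be the subgraph of $G^+$ that it induces. List the cell edges along its perimeter in cyclic order, and represent each by the portal of its cell.

Draw a walk of $Y$ between two listed portals as a curve through the centers of its cells, extended to the two perimeter edges. Two such curves with interleaved ends meet. The two walks then visit equal or adjacent cells, and so come within $\delta$ in $Y$.

Pad the list to a power of two by repeating its last entry. For every dyadic interval of the list, apply Lemma 3.1 to its two halves, with the second half reversed. This uses $O(2^kL^2)$ lines of length $O(2^k\rho)$. Any walk in $Y$ between rim cells can now be replaced by a trip with $O(L)$ rides, whose solo length and additional length are $O(\rho L)$. Over all blocks and levels, the lines have length $O(AL^3/\rho)$.

*The trips.* Fix two portals and a shortest path between them. Keep a subsequence of its vertices at consecutive distances in $[\rho/2,\rho]$, allowing a shorter last step. This is a walk $\pi$ in $G^+$ of the same length.

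Let $k^*$ be the highest level at which $\pi$ visits a rim cell. For $k\le k^*$, let $x_k$ and $y_k$ be the first and last vertices of $\pi$ in rim cells of level $k$. Split $\pi$ into the segments from $x_k$ to $x_{k+1}$ and from $y_{k+1}$ to $y_k$, for $k<k^*$, and the segment from $x_{k^*}$ to $y_{k^*}$. Give these segments levels $k$, $k$ and $k^*$, respectively.

The walk cannot leave a block without visiting its rim. Up to $x_{k+1}$, and from $y_{k+1}$ onward, it therefore stays in one block of level $k+1$. If $k^*<q$, all of $\pi$ lies in one block of level $k^*+1$. If $k^*=q$, its length is at most $\Delta=O(2^q\rho)$. Since $\pi$ is a shortest path, every segment of level $k$ lies within its first or last $C2^k$ steps, for a constant $C$.

From each segment of level $k$, remove the steps between different blocks of level $k$, and drive them solo. What remains are walks inside blocks between rim cells.

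A given step changes its level-$k$ block with probability at most $2/2^k$. The expected number of such steps among the first and last $C2^k$, summed over $k$, is thus $O(L)$. By Markov's inequality, with probability at least $1/2$ there are only $O(L)$ parts. In that case the trip has $O(L^2)$ rides, and solo length and excess $O(\rho L^2)$.

Take the union of the lines for $\lceil4\log m\rceil+1$ independent shifts. With probability at least $1/2$, each of the $m^4$ pairs of portals is served by one of the shifts. We can check this and repeat on failure. Every other vertex is within $\delta$ of a portal. □

## 4. The Square-Root Law

**Theorem 4.1.** *Let $N\ge2$, and define $B$ and $\ell$ by (1). Suppose that either*

1. *$G$ is planar and has area $A$; or*
2. *$G$ has circuity $\kappa$ and grain $g$ on a square of area $A$, where $g\le c\min\{\ell,\ \sigma/\log^2N\}$ for a suitable constant $c=c(\kappa)>0$.*

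*Then any $N$ missions with release times in $[0,T]$ and slack $\sigma$ have a platoon routing $S$ with*

$$C(S)\le\eta D+O\!\left(N\ell\log^4N+\frac{N\ell^2}{\sigma}\log^8N\right).$$

*In particular, without deadlines, $C(S)\le\eta D+O(\sqrt{NA}\log^4N)$. The routing is computable in polynomial time in case 1, and in expected polynomial time in case 2.*

*Proof.* First let $\sigma$ be finite. Driving every truck along a shortest path gives loss at most $N\Delta=O(N\sqrt A)$. If $\sigma<\sqrt A/N$, then $\ell^2/\sigma>\sqrt A$ and this is enough. So assume $\sigma\ge\sqrt A/N$.

For a sufficiently large constant $C_1$, put

$$(h,W)=\begin{cases}(C_1\log^3N,\ C_1\log^2N)&\text{in case 1},\\ (C_1\log^2N,\ C_1\log^4N)&\text{in case 2},\end{cases}\qquad \rho=\min\left\{\ell\sqrt W,\ \frac{\sigma}{2h}\right\}.$$

In both cases $h\sqrt W=O(\log^4N)$. The ratio $A/\rho^2$ is polynomial in $N$, so $L=O(\log N)$. If $\rho>\sqrt A$, shortest paths again suffice, since their loss is $O(N\rho)=O(N\ell\sqrt W)$.

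Otherwise, in case 1, subdivide the roads into pieces of length at most $\rho$. This takes polynomially many pieces, because no road is longer than $2\Delta$, and Lemma 2.1 converts the final routing back to $G$. In case 2, the hypothesis on $g$ gives $\rho\ge4g$.

Theorem 3.2 or Theorem 3.5 now gives a $(\rho,h)$-plan of length at most $WA/\rho$. Since $AB=N\ell^2$, Lemma 2.2 bounds the loss by

$$Nh\rho+\frac{3hWN\ell^2}{\rho}\le4N\ell h\sqrt W+\frac{6N\ell^2h^2W}{\sigma}.$$

This is the stated bound. For $\sigma=\infty$, use a finite slack so large that $B\le2$, the first term dominates, and the condition on $g$ holds. □

**Note 2.** *On the subdivided network, the timetable depends only on $G$, $N$, $T$ and $\sigma$. Each truck can find its trip from its own mission when it is released.*

**Note 3.** *No routing saves more than $(1-\eta)D$ relative to driving alone. Suppose $\sigma\ge\ell\log^4N$, and let $\bar d=D/N$ be the mean trip length. Whenever the following quantity is positive, our routing obtains at least this fraction of the maximum savings:*

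$$1-O\!\left(\frac{\ell\log^4N}{(1-\eta)\bar d}\right).$$

**Note 4.** *If platoons are limited to $Q$ trucks, split them into groups. Since $\lceil k/Q\rceil\le k/Q+1$, Theorem 4.1 then holds with $\eta D$ replaced by $(\eta+(1-\eta)/Q)D$, which is the corresponding lower bound on the cost.*

## 5. Lower Bounds

The bounds in this section apply to all routings, including those chosen with full knowledge of the missions. In Sections 5.1 and 5.2 the missions are independent and identically distributed. Release times are uniform on $[0,T]$ and independent of the endpoints, and $\tau_n=t_n+\operatorname{dist}(s_n,d_n)+\sigma$.

### 5.1. The Square-Root Term

**Theorem 5.1.** *Let $G$ be any network, let $B_0=1+T/\sigma$, and let $0<r\le\sigma$. Suppose that each ball of radius $2r$ contains a random origin with probability at most $B_0/(20N)$. Suppose also that a random mission has length at least $r$ with probability at least $3/4$. Then the expected minimum loss is at least $(1-\eta)Nr/2$.*

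*Proof.* Two missions *conflict* if their origins are within $2r$ and their release times are within $2\sigma$. The second event has probability at most $\min\{1,4\sigma/T\}\le5/B_0$. A given mission therefore conflicts with some other mission with probability at most $1/4$. In expectation, at least $N/2$ missions have length at least $r$ and no conflict.

While such a truck drives its first $r$ units, it is within $r$ of its origin. Its deadline also forces the time to lie in $[t_n,t_n+r+\sigma]\subseteq[t_n,t_n+2\sigma]$. No two of these initial stretches pass the same point at the same time. Each therefore contributes $r$ to $U(S)$, and (2) completes the proof. □

**Note 5.** *Suppose $\sigma\ge\ell$, and that $T\ge\Delta$ or $\sigma\ge\Delta$, so that $B\le2B_0$. Suppose also that origins are evenly spread, meaning that balls of radius $r$ of order $\ell$ have probability $O(r^2/A)$, and that three quarters of the trips are longer than $\ell$. We may then take $r=\Theta(\ell)$. On the networks of Theorem 4.1, the expected optimal loss is thus $\sqrt{NAB}$ up to logarithmic factors.*

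*Without deadlines, the proof applies equally to the last $r$ units of each trip. For evenly spread destinations, a common origin therefore reduces the loss by at most a polylogarithmic factor.*

### 5.2. Short Slack

When $\sigma<\ell$, the second term of Theorem 4.1 is the larger one. It is also necessary in general.

**Theorem 5.2.** *There is a constant $c>0$ with the following property. For every $N$ and $0<\sigma\le1\le T$, there are a planar network of area $\Theta(1)$ and a distribution of endpoints such that, with probability tending to 1 as $N\to\infty$, every routing has loss at least*

$$\frac{c(1-\eta)N}{N\sigma^2/T+\log N}.$$

*Proof.* Take an integer $m\ge\max\{N,1/\sigma\}$, and let $\mathcal P$ be the set of centers of the $m\times m$ equal cells of the unit square. The network consists of all segments between points of $\mathcal P$, together with a square grid of mesh $m^{-4}$. Every intersection is a vertex. Distances between points of $\mathcal P$ are Euclidean.

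Every point of the network is within network distance $O(m^{-4})$ of a grid vertex. This gives $\nu(r)=O(r^{-2})$ when $r$ exceeds a constant multiple of $m^{-4}$. For smaller $r$, the total road length $O(m^4)$ gives $\nu(r)=O(m^4/r)=O(r^{-2})$. The area is therefore $\Theta(1)$.

Choose each origin and destination as a uniform pair of distinct points of $\mathcal P$. With probability tending to 1, a constant fraction of the missions have length at least $1/2$.

Consider such a mission, from $s$ to $d$ with release time $t_n$, and let $u$ be its unit direction. Let $v$ be the current unit direction of its truck. The detour is at most $\sigma$, so $\int(1-u\cdot v)\le\sigma$ along the walk. Hence $|u-v|^2\le8\sigma$ on a length of at least $1/4$.

Every point $z$ of the walk satisfies $|z-s|+|z-d|\le|s-d|+\sigma$, and so lies within $\sqrt\sigma$ of the line through $s$ and $d$. Consequently, on a length of at least $1/4$, the position $z$, direction $v$ and time $t$ of the truck satisfy three conditions:

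- $|u-v|\le3\sqrt\sigma$;
- $s$ is within $5\sqrt\sigma$ of the line through $z$ with direction $v$;
- $0\le t-t_n-|z-s|\le\sigma$.

Say that a mission *fits* $(z,v,t)$ if these conditions hold. For a fixed triple, they confine $s$ to a strip of width $O(\sqrt\sigma)$, then $d$ to a sector of angle $O(\sqrt\sigma)$, and then $t_n$ to an interval of length $\sigma$. Since $1/m\le\sigma$, a random mission fits with probability $O(\sigma^2/T)$.

The conditions are semialgebraic of bounded complexity, so they define a set family of bounded VC dimension (Goldberg and Jerrum, 1995). For such a family, with probability at least $1-1/N$, every set of probability $p$ contains $O(Np+\log N)$ of $N$ independent samples. This is a consequence of the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1).

Thus every triple is fitted by at most $Q=O(N\sigma^2/T+\log N)$ missions. Integrating along the distinct traversals of any routing gives $Q\,U(S)=\Omega(N)$, and (2) completes the proof. □

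**Note 6.** *Here $T/(N\sigma^2)=\Theta(\ell^2/\sigma)$. Theorem 5.1 also applies to this network when $\ell\le\sigma$. For $\sigma\le1\le T$, its expected optimal loss per truck is therefore $\min\{1,\ \ell+\ell^2/\sigma\}$ up to logarithmic factors.*

### 5.3. General Networks

Finally, a bound on the area alone does not imply the law. The construction uses the alternating product of Hesse (2003), which Abboud and Bodwin (2017) used for lower bounds on additive spanners.

**Theorem 5.3.** *For infinitely many $N$ there is a network, of area $A$, with $N$ missions without deadlines for which every routing has loss*

$$\Omega\bigl(\min\{\eta,1-\eta\}\,N^{1/44}\sqrt{NA}\bigr).$$

*Proof.* Let $k\ge2$ and $q=k^2$. Put $\Gamma=\mathbb Z_{kq}\times\mathbb Z_{kq^2}$ and $V=|\Gamma|^2=k^4q^6$.

*The network.* Start with a layered graph on $\{0,\dots,2k\}\times\Gamma\times\Gamma$. An edge from an even layer to the next adds $(a,a^2)$ to the first $\Gamma$-coordinate, where $1\le a\le q$. An edge from an odd layer adds $(b,b^2)$ to the second, where $1\le b\le q$.

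A *route* runs from layer 0 to layer $2k$ with fixed $a$ and $b$. There are $Vq^2$ routes, and two consecutive edges determine their route. A route is the only path of $2k$ edges between its ends. Indeed, the moduli are large enough that equal endpoints force $\sum a_i=ka$ and $\sum a_i^2=ka^2$ over the integers. Hence all $a_i=a$, and likewise for $b$.

Stretch each edge into a path of $q$ unit edges, and call the result $H$. Its vertices have levels $0,\dots,2kq$. The road network has three parts:

- a private copy of each stretched route, called its *lane*;
- for each vertex of $H$, a *hub* joined by unit edges to all copies of that vertex;
- a center joined by edges of length $2kq$ to the hubs of the $(2k+1)V$ original vertices.

Send $q$ trucks from the start of each lane to its end. Each mission has length $2kq$, and $N=Vq^3=k^{22}$.

*The area.* The diameter is $O(kq)$. The edges at the center contribute $O(kV(1+kq/r))$ to $\nu(r)$. For the rest of the network there are three ranges.

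- If $r\le10$, the $O(kN)$ unit edges contribute $O(kN/r)$.
- If $10<r\le10q$, the roads over each of the $2kVq$ stretched edges contribute $O(q/r)$, because the hubs join their lanes at every level.
- If $r>10q$, the contribution is $O(kV)$, because every point is within $q+3$ of the hub of an original vertex.

In each case $r^2\nu(r)=O(kN)$. Thus $A=O(kN)$.

*The loss.* Suppose a truck has a detour of less than $k/10$. It avoids the center, so its walk projects to $H$. The projection contains a simple path between its ends. This path is too short to use more than $2k$ stretched edges, so it is the truck's route. Fewer than $k/10$ steps of the projection are off the route, and hence it covers no other stretched edge completely.

Each visit to a hub adds 2 to the detour, so there are fewer than $k/20$ visits. For each $0\le j<k$, take a subwalk from level $2jq$ to level $(2j+2)q$ whose inner vertices lie strictly between these levels. At least $k/2$ of these subwalks visit no hub.

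Such a subwalk stays on one lane and covers two consecutive stretched edges. Both belong to the truck's route, so the lane is its own. That lane therefore contributes at least $kq$ to $U(S)$.

Consequently, each route either contributes $kq$ to $U(S)$ through its private lane, or contributes $kq/10$ to $E(S)$ through its $q$ trucks. By (2), the loss is at least $\min\{\eta/10,1-\eta\}\,kN$. Since $\sqrt{NA}=O(N\sqrt k)$ and $\sqrt k=N^{1/44}$, the theorem follows. □

## 6. Conclusion

On planar networks, and on sufficiently dense networks of bounded circuity, a fixed timetable holds the average loss per truck to $\ell+\ell^2/\sigma$ up to logarithmic factors. For evenly spread steady traffic with enough slack, this is optimal up to such factors. The loss per truck then falls as the inverse square root of the product of traffic rate and waiting tolerance. With short slack, the worst-case bound depends on the rate times the square of the tolerance, so additional tolerance is worth more than additional traffic.

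The results are asymptotic. Our constants are large, and we make no claim about the performance of the construction on fleets of practical size. It remains to determine the correct power of the logarithm, to find the worst exponent for general networks, and to treat travel times that vary during the day.
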